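\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\alph*),leftmargin=*,itemsep=1pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IIE}{\mathrm{IIE}}
\newcommand{\IDE}{\mathrm{IDE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Must a Representation Retain? A Sharp Error Decomposition for Doubly Robust Counterfactual and Interventional Mediation Analysis}
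\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A doubly robust estimator that adjusts for a learned representation in place of the covariates carries a representation bias. The error decomposition of Cao (2026) isolates this term but does not bound it, and the available general bounds are products of approximation errors. We determine its minimax order. If the encoder retains at most $\log K$ nats about the covariates and is built from nuisance estimates with errors $\delta_1\le\delta_2$, the order is $K^{-2/r}+\delta_1\delta_2$, with no condition on the dimension of the covariates or on smoothness in them. The integer $r$ is one for counterfactual means. For a mediator with $L$ levels and a binary intermediate confounder, it is $\min(3L-2,2L+2)$ for the interventional indirect effect and $\min(4L-2,3L+3)$ for the direct effect. An explicit randomized encoder attains the bound and yields a finite-sample decomposition in which every term is controlled. It works by making the biases of several partitions cancel: for a counterfactual mean its bias is $O(K^{-2})$ at laws where the product bound is at least of order $K^{-1}$ for every encoder. We show that $K\asymp n^{r/4}$ is the threshold for valid Wald intervals, and that $r$ is the smallest latent dimension that permits smooth unbiased encoding. For a continuous mediator of smoothness $\beta$, the best worst-case bias is of order $(\log K)^{-2\beta}$, even if the law of the data is known.
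\end{abstract}

\noindent\textbf{Keywords:} causal inference; interventional effects; representation bias; minimax rate; rate--distortion theory; subclassification; double machine learning

\section{Introduction}

Causal analyses of health records often begin by reducing thousands of covariates to a short learned summary, which then serves as the adjustment set. \citet[Theorem~1]{cao} showed that the error of a cross-fitted doubly robust estimator then has three parts: a mean-zero sampling term, a second-order remainder, and a representation bias that the estimator does not remove. That paper computes the bias in a linear model and proves that training on the covariates alone cannot certify that it is zero. It leaves open how far training on the exposure, mediator, and outcome can reduce it.

The question has content only under a limit on capacity, because the identity map has no bias. Two limits are natural: the information that the encoder retains, and its latent dimension. A second obstacle is that an encoder can be tuned only to estimates of the nuisance functions, and their errors may pass into the bias at first order.

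One expects the answer to depend on the estimand. A single coordinate, the propensity score, removes all measured confounding from a treatment comparison \citep{rr}. Interventional effects \citep{vvr,diaz} involve the laws of an intermediate confounder and a mediator, and \citet{cao} showed by example that a balancing score is not enough for them. To our knowledge, the capacity they require has not been determined.

The closest results concern linear functionals of a regression. There the bias is an inner product of the errors that the representation induces in the regression and in the balancing weight, so it is at most the product of their norms \citep{ccnss,adml,pragmatic}. \citet{ran} obtain a longitudinal product bound, and \citet{waage} bound the bias of outcome-adapted representations by the regression error. \citet{clivio} study representations for which the inner product vanishes. For subclassification, which goes back to \citet{cochran}, \citet{wz} prove root-$n$ consistency when the number of classes grows faster than $\sqrt n$. \citet{ou} reduce the bias from discretizing a mediator to second order, using smoothness and a corrected functional. None of these papers determines the least bias attainable at a given capacity.

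We obtain four results. First, we compute for each estimand an integer $r$ that gives the latent dimension needed for unbiased adjustment (Section~\ref{sec:dim}). Second, we sharpen the decomposition of \citet{cao} to a finite-sample statement with a minimax optimal representation bias, and we deduce the capacity threshold for coverage (Section~\ref{sec:main}). Third, we show that product bounds cannot reach this rate (Section~\ref{sec:product}). Fourth, we find the optimal order for continuous mediators (Section~\ref{sec:cont}). Section~\ref{sec:workflow} constructs the encoder.

\section{Setup and estimands}

\subsection{Data and nuisance functions}

The estimation sample consists of $n$ independent observations of $(W,A,Z,M,Y)$. The covariates $W$ have law $\nu$ on a standard Borel space. The exposure $A$ and the intermediate confounder $Z$ are binary, the mediator $M$ has $L\ge2$ levels, and $Y\in[0,1]$. Write $T=(A,Z,M)$. For an adjustment variable $V$, put
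\[
\pi_t(V)=\Prob(T=t\mid V),\qquad b_t(V)=\E(Y\mid T=t,V),\qquad y_t(V)=\pi_t(V)b_t(V),
\]
and let $x_V=(\pi(V),y(V))$. Thus $x_V=\E(X\mid V)$, where $X=(\mathbf 1_T,Y\mathbf 1_T)$ and $\mathbf 1_T$ is the indicator vector of $T$.

\begin{assumption}[Overlap]\label{ass}
For a fixed $0<\epsilon<1/(4L)$, the vector $x_W$ lies in the compact convex set
\[
\cX=\Big\{(\pi,y):\ \textstyle\sum_t\pi_t=1,\ \pi_t\ge\epsilon,\ 0\le y_t\le\pi_t\Big\}.
\]
\end{assumption}

Throughout, $|\cdot|$ is the Euclidean norm. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $L$ and $\epsilon$ unless stated otherwise.

\subsection{Estimands}

A vector $\pi$ determines $g_a=\pi(A=a)$ and the conditional probabilities
\[
q_a(z)=\pi(Z=z\mid A=a),\quad p_{az}(m)=\pi(M=m\mid A=a,Z=z),\quad \bar p_a(m)=\pi(M=m\mid A=a).
\]
Each $V$-adjusted estimand has the form
\[
\Psi_V=\E F(x_V),\qquad F(\pi,y)=\sum_t\alpha_t(\pi)\,y_t .
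\]

\paragraph{Counterfactual means.} For $\psi(a)$ the weights are $\alpha_{a'zm}=1(a'=a)/g_a$. For this estimand and for $\psi(1)-\psi(0)$ one may ignore $Z$ and $M$ and take $T=A$. Phenotype-specific means are covered by working within the phenotype.

\paragraph{Interventional effects.} For the interventional mean $\theta(a,a^*)$ the weights are
\[
\alpha_{a'zm}=\frac{1(a'=a)\,\bar p_{a^*}(m)}{g_a\,p_{az}(m)},
\]
so that $F=\sum_{z,m}b_{azm}q_a(z)\bar p_{a^*}(m)$. The indirect effect is $\IIE=\theta(1,1)-\theta(1,0)$ and the direct effect is $\IDE=\theta(1,0)-\theta(0,0)$.

Under consistency and sequential exchangeability given $W$, the functional $\Psi_W$ equals the causal quantity \citep{vvr}. Our results are statements about the functionals. Every law used in a lower bound can be generated by structural equations with independent errors, and is therefore compatible with those conditions.

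\subsection{Representations and their capacity}

An \emph{encoder} produces $V$ from $W$ and, possibly, independent random noise. Then $x_V=\E(x_W\mid V)$, and the \emph{representation bias} is
\[
B(V)=\Psi_V-\Psi_W=\E F\{\E(x_W\mid V)\}-\E F(x_W).
\]
We say that the encoder has \emph{capacity} $K\ge1$ if the mutual information satisfies $I(W;V)\le\log K$. Examples are a partition into $K$ cells and a partition drawn at random from a list of such partitions. The sampled latent variable of a variational autoencoder is another, provided its mean Kullback--Leibler penalty is at most $\log K$. Posterior means are deterministic and usually have infinite information, so we measure them by their dimension.

A \emph{pilot} is any measurable estimate $\hat x(W)=(\hat\pi(W),\hat y(W))\in\cX$, with $\hat b_t=\hat y_t/\hat\pi_t$. It is fitted outside the estimation sample and treated as fixed. For $0\le\delta_1\le\delta_2\le1$, let $\mathcal P(\delta_1,\delta_2)$ contain the laws with covariate law $\nu$ that satisfy Assumption~\ref{ass} and
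\[
\E\max_t|\pi_t(W)-\hat\pi_t(W)|^2\le\delta_1^2,\qquad \E\max_t|b_t(W)-\hat b_t(W)|^2\le\delta_2^2 .
\]
These are structure-agnostic neighborhoods in the sense of \citet{bkw}. The value $\delta_2=0$ means that the nuisance functions are known, and $\delta_2=1$ leaves the outcome regression unrestricted.

\section{How small can the representation bias be?}

\subsection{The adjustment dimension}\label{sec:dim}

\begin{definition}[Score]\label{def:score}
A \emph{score} of length $r$ is a map $s(\pi)\in\R^r$ such that
\[
s_j(\pi)=\frac{\sum_t\pi_t\,f_{jt}\{s_1(\pi),\dots,s_{j-1}(\pi)\}}{\pi(E_j)},\qquad \alpha_t(\pi)=\alpha^\circ_t\{s(\pi)\}.
\]
Here each $E_j$ is a nonempty set of values of $T$, and $f_{jt}$ and $\alpha_t^\circ$ are smooth near the convex hull $\mathcal S$ of the values that $s$ takes on $\cX$.
\end{definition}

The propensity score is a score of length one for $\psi(a)$. From now on, $r$ denotes the number in Table~\ref{tab}, which we call the \emph{adjustment dimension} of the estimand.

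\begin{table}[htbp]
\centering
\caption{Adjustment dimension for a mediator with $L$ levels.}\label{tab}
\begin{tabular}{llrrr}
\toprule
Estimand & $r$ & $L=2$ & $L=3$ & $L=10$\\
\midrule
$\psi(a)$, $\psi(1)-\psi(0)$ & $1$ & 1 & 1 & 1\\
$\theta(a,a)$ & $L+2$ & 4 & 5 & 12\\
$\theta(a,1-a)$, $\IIE$ & $\min(3L-2,\,2L+2)$ & 4 & 7 & 22\\
$\IDE$ & $\min(4L-2,\,3L+3)$ & 6 & 10 & 33\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}[Scores and curvature]\label{prop:r}
For each estimand in Table~\ref{tab} the following hold.
\begin{enumerate}
\item There is a score of length $r$.
\item There is an injective affine map $x^\star$ from $[0,1]^r$ into the relative interior of $\cX$ such that $F\circ x^\star$ or its negative is strongly convex.
\end{enumerate}
\end{proposition}

All proofs are given in Appendix~\ref{app}. Let $P^\star$ be the law with $W$ uniform on $[0,1]^r$, $x_W=x^\star(W)$, and $Y$ binary.

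\begin{proposition}[Exact latent dimension]\label{prop:dim}
\leavevmode
\begin{enumerate}
\item Under every law, the $r$-dimensional representation $V=s\{\pi(W)\}$ has $B(V)=0$. It is continuously differentiable in $W$ whenever $\pi(W)$ is.
\item Let $d<r$. Under $P^\star$, every continuously differentiable encoder into $\R^d$ has $B(V)\ne0$. Moreover, any encoder into $[0,1]^d$ for which $x_V$ is an $\ell$-Lipschitz function of $V$ has $|B(V)|\ge c(1+\ell)^{-2d/(r-d)}$.
\end{enumerate}
\end{proposition}

The impossibility result of \citet{cao} applies to objectives that see only the covariates. Part (b) applies to every training objective, including one that is given the true law.

\subsection{Sharp error decomposition}\label{sec:main}

Let $\varphi(X;x)=F(x)+DF(x)[X-x]$. The efficient influence function of $\Psi_V$ is $D_V=\varphi(X;x_V)-\Psi_V$. It is the augmented inverse-probability-weighted score for $\psi(a)$ and the influence function of \citet{diaz} for $\theta(a,a^*)$. We study the one-step estimator that adjusts for $V$,
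\[
\hat\Psi=\frac1n\sum_{i=1}^n\varphi(X_i;\hat x_{V_i}),\qquad \hat x_V=\E\{\hat x(W)\mid V\}.
\]
The function $\hat x_V$ is determined by the pilot, the encoder, and $\nu$. The covariates of the estimation sample enter only through $V_1,\dots,V_n$.

\begin{theorem}[Sharp error decomposition]\label{thm}
Fix an estimand in Table~\ref{tab}, a capacity $K\ge1$, and $0\le\delta_1\le\delta_2\le1$.
\begin{enumerate}
\item For every covariate law $\nu$ and every pilot, the encoder of Section~\ref{sec:workflow} has capacity $K$. Under every law in $\mathcal P(\delta_1,\delta_2)$ it satisfies
\[
\hat\Psi-\Psi_W=\underbrace{B(V)}_{\text{representation bias}}+\underbrace{(\Prob_n-\Prob)D_W}_{\text{sampling term}}+\underbrace{R_2+\varepsilon_n}_{\text{remainders}},
\]
where $\E\varepsilon_n=0$ and
\[
|B(V)|\le C\big(K^{-2/r}+\delta_1\delta_2\big),\qquad |R_2|\le C\delta_1\delta_2,\qquad \E\varepsilon_n^2\le C\,\frac{K^{-1/r}+\delta_2}{n}.
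\]
\item If the encoder and $\hat x_V$ are computed with the empirical law of $W_1,\dots,W_n$ in place of $\nu$, then under the same laws
\[
\E\big|\hat\Psi-\Psi_W-(\Prob_n-\Prob)D_W\big|\le C\Big\{K^{-2/r}+\delta_1\delta_2+\Big(\frac{K^{-1/r}+\delta_2}{n}\Big)^{1/2}\Big\}.
\]
\item Every encoder of capacity $K$ has $|B(V)|\ge cK^{-2/r}$ under $P^\star$. If $\nu$ is uniform on $[0,1]^r$ and the pilot is $x^\star$, every such encoder has
\[
\sup_{\mathcal P(\delta_1,\delta_2)}|B(V)|\ge c\big(K^{-2/r}+\delta_1\delta_2\big).
\]
\end{enumerate}
\end{theorem}

Parts (a) and (c) together give the minimax order
\[
\sup_{\nu,\,\hat x}\ \inf_{I(W;V)\le\log K}\ \sup_{\mathcal P(\delta_1,\delta_2)}|B(V)|\ \asymp\ K^{-2/r}+\delta_1\delta_2 .
\]
The pilot errors enter the representation bias only through their product, as they enter $R_2$. The sampling term involves the influence function for the full covariates, so it does not move with the representation. Because $B(V)$ depends only on the encoder and the law, its bound also applies when other nuisance learners are fitted on $V$. Part (b) lets the encoder use all covariates of the estimation sample, with no Donsker or stability condition.

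\begin{corollary}[Capacity threshold for coverage]\label{cor}
Let the capacity be $K_n$.
\begin{enumerate}
\item Fix a law with $\Var(D_W)>0$. Suppose that the pilot errors satisfy $\delta_2\to0$ and $\sqrt n\,\delta_1\delta_2\to0$, and that $K_n/n^{r/4}\to\infty$. Then the estimator of Theorem~\ref{thm}(a) satisfies $\sqrt n(\hat\Psi-\Psi_W)\Rightarrow N\{0,\Var(D_W)\}$, and its Wald interval has asymptotically nominal coverage.
\item Under $P^\star$, take any encoders $V_n$ of capacity $K_n$ and any estimators with $\sqrt n(\tilde\Psi-\Psi_{V_n})/\sigma_n\Rightarrow N(0,1)$, where $\sigma_n$ is a bounded sequence and $\hat\sigma_n/\sigma_n\to1$ in probability. If $K_n/n^{r/4}$ is bounded, the coverage of $\tilde\Psi\pm z_{0.975}\hat\sigma_n/\sqrt n$ for $\Psi_W$ has upper limit below $0.95$. If $K_n/n^{r/4}\to0$, the coverage tends to zero.
\end{enumerate}
\end{corollary}

\subsection{Product bounds and deterministic encoders}\label{sec:product}

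For $\psi(1)$, write $g_V=\Prob(A=1\mid V)$ and $\mu(W)=\E(Y\mid A=1,W)$. The bound of \citet[Proposition~1]{pragmatic} reads
\[
|B(V)|\le\Pi(V):=\big\|\E(Y\mid A,W)-\E(Y\mid A,V)\big\|_2\,\big\|A/g_W-A/g_V\big\|_2 .
\]

\begin{proposition}[The role of cancellation]\label{prop:product}
In (a) and (b), let the estimand be $\psi(1)$ and let $W$ be uniform on $[0,1]^2$, with $g_W=(1+W^{(1)})/3$ and $\mu(W)=(1+W^{(2)})/3$.
\begin{enumerate}
\item Every encoder of capacity $K$ has $\Pi(V)\ge c/K$.
\item With this law as the pilot, every deterministic encoder with at most $K$ values has $\sup_{\mathcal P(0,\delta_2)}|B(V)|\ge c\delta_2/K$.
\item For every estimand in Table~\ref{tab} and every known law with $\nu$ atomless, some deterministic encoder with at most $K$ values has $|B(V)|\le CK^{-2/r}$.
\end{enumerate}
\end{proposition}

For a counterfactual mean, the rate in Theorem~\ref{thm} is thus the square of the best rate that the product bound can give. At $K=n^{1/3}$, the sufficient condition $\sqrt n\,\Pi(V)\to0$ of \citet{pragmatic} fails for every encoder in this example, whereas Corollary~\ref{cor}(a) applies. Parts (b) and (c) show that the purpose of randomization is to protect against pilot error.

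\begin{remark}[Subclassification without outcome data]
Take $T=A$, $\hat b=1/2$, and $\delta_2=1$. The encoder is then a mixture of $K$-class partitions built from an estimated propensity score alone. Its bias is $O(K^{-2}+\delta_1)$ for all outcomes in $[0,1]$ simultaneously. The coarsening term reaches $n^{-1/2}$ with about $n^{1/4}$ classes per partition, whereas by part (b) a single partition needs order $n^{1/2}$.
\end{remark}

\subsection{Continuous mediators}\label{sec:cont}

Now let $M\in[0,1]$, let $\pi_{az}(m)$ be the conditional density of $(A,Z,M)$ given $W$, and let $y_{az}=\pi_{az}b_{az}$. Let $\mathcal H_\beta$ contain the laws, with arbitrary covariates, under which $\pi_{az}\ge1/8$ and the functions $\pi_{az},y_{az}$ of $m$ lie in the unit ball of the H\"older space $C^\beta[0,1]$. For $\beta=0$ we use the unit ball of $L_\infty$.

\begin{proposition}[Logarithmic rate]\label{prop:cont}
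For $\theta(1,0)$, the $\IIE$, and the $\IDE$, and for all $\beta\ge0$ and $K\ge3$,
\[
\sup_{\mathcal H_\beta}\ \inf_{I(W;V)\le\log K}|B(V)|\asymp(\log K)^{-2\beta},
\]
with constants that depend only on $\beta$.
\end{proposition}

The encoder here may depend on the law. Without smoothness in the mediator, no finite capacity brings the worst-case bias below a fixed constant.

\section{Estimation workflow}\label{sec:workflow}

The idea is simplest for $\psi(1)$ with known nuisance functions. The bias within a cell is $\mathrm{Cov}(g,\mu)/\E g$, and
\[
4\,\mathrm{Cov}(g,\mu)=\Var(g+\mu)-\Var(g-\mu).
\]
Cutting $g+\mu$ into $K$ equal intervals gives $B\le CK^{-2}$, and cutting $g-\mu$ gives $B\ge-CK^{-2}$. Each partition may be badly biased, but a suitable mixture is not. This change of variables is the one used by \citet{minty} for monotone operators. In information design, \citet{ms} relate the dimension of an optimal signal to the signs of the eigenvalues of a Hessian, as we do in Proposition~\ref{prop:r}(b). We need a quantitative version that covers nonlinear scores and an unknown pilot error.

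\subsection{Partitions with one-sided bias}

Fix a score of length $r$, and for $s\in\mathcal S$ and $\xi\in\R^r$ define
\[
H_j(s,\pi)=\sum_t\pi_tf_{jt}(s_1,\dots,s_{j-1})-s_j\pi(E_j),\qquad
\cL(x;s,\xi)=\sum_ty_t\alpha_t^\circ(s)+\ip{\xi}{H(s,\pi)} .
\]
Both are linear in $x=(\pi,y)$, and we use them for arbitrary vectors $x$. For $x\in\cX$, the score $s(\pi)$ is the unique zero of $H(\cdot,\pi)$. The matrix $G(s,\pi)=-\partial_sH(s,\pi)$ is bounded and lower triangular, with diagonal entries at least $\epsilon$. Hence there is a unique $\xi(x)$ with $\partial_s\cL\{x;s(\pi),\xi(x)\}=0$, and $\zeta(x)=(s(\pi),\xi(x))$ is smooth on $\cX$. Since $F(x)=\cL\{x;\zeta(x)\}$ and $\zeta(x)$ is a stationary point, the chain rule gives
\begin{equation}\label{eq:tangent}
\varphi(x';x)=\cL\{x';\zeta(x)\}\qquad\text{whenever }\textstyle\sum_t\pi'_t=1 .
\end{equation}
Let $\mathcal U=\{v=(v_\pi,v_y):|v_\pi|\le1,\ |v_y|\le1\}$ and $|v|_\rho^2=|v_\pi|^2/\rho+\rho|v_y|^2$. Below, $v$ stands for a possible pilot error and $\sigma$ is a signed weight on the bias under the pilot.

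\begin{lemma}[One-sided partition]\label{lem}
There are constants $C_1,C_2\ge1$ with the following property. For all $h,\rho\in(0,1]$ and $\sigma\in[-1,1]$, the set $\cX\times\mathcal U$ has a Borel partition into at most $C_2h^{-r}$ cells such that every random pair $(x,v)$ confined to one cell satisfies
\[
\E\big[\cL(\sigma x+v;\bar\zeta)-\cL(\sigma x+v;\zeta)+h\sqrt\rho\,|\zeta-\bar\zeta|^2-C_1|v|_\rho^2\big]\le C_1h^2,
\]
where $\zeta=\zeta(x)$ and $\bar\zeta=\zeta(\E x)$.
\end{lemma}

The cells are given explicitly in the proof.

\subsection{Training the encoder}

If $K<C_2$, let $V$ be constant. Otherwise put
\[
h=(C_2/K)^{1/r},\qquad \rho=\min\{1,\max(\delta_1/\delta_2,\ h^2/\delta_2^2)\},\qquad N=\lceil\rho^{-2}h^{-4}\rceil,
\]
with $\rho=1$ if $\delta_2=0$. When $\delta_1=\delta_2$ we have $\rho=1$, so their common value need not be known. Let $\mathcal C\subset\R\times L_2(\nu)$ be the closed convex set of pairs $(\sigma,v)$ with $|\sigma|\le1$ and $v(W)\in\mathcal U$. We alternate best responses with no-regret updates, a device of \citet{fs}, and use the gradient method of \citet{zink}. Start at $(\sigma_1,v_1)=(0,0)$ and repeat the following for $j=1,\dots,N$.
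\begin{enumerate}[label=\arabic*.]
\item Let $\phi_j(W)$ be the cell containing $(\hat x(W),v_j(W))$ in the partition of Lemma~\ref{lem} for $\sigma_j$.
\item With $\hat\zeta=\zeta(\hat x)$ and $\bar\zeta_j=\zeta\{\E(\hat x\mid\phi_j)\}$, define the concave function
\[
\Gamma_j(\sigma,v)=\E\big[\cL(\sigma\hat x+v;\bar\zeta_j)-\cL(\sigma\hat x+v;\hat\zeta)+h\sqrt\rho\,|\hat\zeta-\bar\zeta_j|^2-C_1|v|_\rho^2\big].
\]
\item Let $(\sigma_{j+1},v_{j+1})$ be the projection onto $\mathcal C$ of $(\sigma_j,v_j)+\rho N^{-1/2}\nabla\Gamma_j(\sigma_j,v_j)$.
\end{enumerate}
The encoder returns $V=(J,\phi_J(W))$, where $J$ is drawn uniformly from $\{1,\dots,N\}$, independently for each observation. Because $J$ is independent of $W$ and each $\phi_j$ has at most $K$ values, $I(W;V)\le\log K$.

\section{Discussion}

Representation bias has two unavoidable parts. Compression contributes $K^{-2/r}$, and imperfect knowledge of the nuisance functions contributes $\delta_1\delta_2$. Up to constants, everything beyond these two terms can be removed by the choice of encoder.

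For practice, this means that capacity should be matched to the estimand and the sample size. In the worst case, valid Wald intervals require about $(r/4)\log n$ nats. An indirect effect through a binary mediator therefore needs four times as much information as a treatment comparison, and a direct effect needs six times as much. It also means that separate nuisance losses can be a conservative guide to the bias, since they do not register cancellation.

Several limitations remain. We assume bounded outcomes and strict overlap, and we have not optimized the constants or the number of rounds. The construction needs a pilot fitted on $W$, so it measures the cost of compression and does not outperform full adjustment with the same pilot. The encoder retains only $\log K$ nats but takes up to $NK$ values; with an imperfect pilot, we have not shown that a randomized encoder with $K$ values in total suffices. The coverage lower bound concerns encoders fixed before the estimation sample is seen, since an in-sample encoder with $K\ge n$ can memorize the covariates. Finally, sharpness is proved for $\delta_1\le\delta_2$, and the result for continuous mediators does not treat pilot error.

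\appendix
\section{Proofs}\label{app}

We use two standard facts about information \citep{ct}. If $W$ has independent coordinates, then $\sum_jI(W^{(j)};V)\le I(W;V)$. If $W$ is uniform on $[0,1]^k$, then
\begin{equation}\label{eq:shannon}
\E|W-\E(W\mid V)|^2\ge c\,e^{-2I(W;V)/k}.
\end{equation}
This is Shannon's lower bound: the entropy of $W-\E(W\mid V)$ is at least $-I(W;V)$, and at most that of a spherical Gaussian with the same second moment.

\paragraph{Proposition~\ref{prop:r}(a).} Every conditional probability is a ratio of the required form with constant $f_{jt}$. For $\psi(a)$ and $\psi(1)-\psi(0)$ take $s=g_1$.

For $\theta(a,a)$, let $\tilde q_a(z\mid m)=\pi(Z=z\mid A=a,M=m)$. Then $\alpha_{azm}=q_a(z)/\{g_a\tilde q_a(z\mid m)\}$, so $(g_1,q_a(1),\tilde q_a(1\mid\cdot))$ is a score of length $L+2$.

We treat $\theta(1,0)$ and $-\IIE$ together as $\theta(1,0)-\kappa\theta(1,1)$ with $\kappa\in\{0,1\}$; the case $\theta(0,1)$ is symmetric. Let $\Delta=\bar p_0-\kappa\bar p_1$, whose entries sum to $1-\kappa$. Then
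\[
\Delta(m)=\frac{\pi(A=0,M=m)}{g_0}-\kappa\frac{\pi(A=1,M=m)}{g_1},\qquad
\alpha_{1zm}=\frac{\Delta(m)}{g_1p_{1z}(m)}=\frac{q_1(z)\Delta(m)}{\pi_{1zm}} .
\]
Given $g_1$, the vector $\Delta$ is linear in $\pi$. The first formula for $\alpha$ gives the score $(g_1,p_{10},p_{11},\Delta)$, which has length $3L-2$ once the last entry of each vector is omitted. The second gives the score $(g_1,q_1(1),(\alpha_{1zm})_{z,m})$ of length $2L+2$.

For the $\IDE$, the same formulas give the scores
\[
(g_1,q_0(1),p_{00},p_{01},p_{10},p_{11})\quad\text{and}\quad(g_1,q_0(1),\tilde q_0(1\mid\cdot),q_1(1),(\alpha_{1zm})_{z,m}),
\]
of lengths $4L-2$ and $3L+3$. In all cases $f_{jt}$ and $\alpha_t^\circ$ are rational. Their denominators are products of affine functions of $s$ that are at least $\epsilon$ on the range of $s$, and hence on $\mathcal S$.

\paragraph{Proposition~\ref{prop:r}(b).} Dots denote derivatives along a line through a relative interior point $x_0$ of $\cX$. Then
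\[
\ddot F=2\ip{\dot y}{\dot\alpha}+2Q(\dot\pi),\qquad Q(\dot\pi)=\tfrac12\sum_ty_t\ddot\alpha_t .
\]
Let the linear map $\dot\pi\mapsto\dot\alpha$ have rank $k$ and kernel $\mathcal N$, and suppose that $Q$ is positive definite on a subspace $\mathcal N_0\subset\mathcal N$ of dimension $j$. For large $\lambda$, the form $\ddot F$ is positive definite on $\{(\dot\pi,\lambda\dot\alpha):\dot\pi\in\mathcal N_0\oplus\mathcal N^\perp\}$. A sufficiently small cube at $x_0$ in these directions defines $x^\star$. It is therefore enough to achieve $k+j=r$.

Put $\omega_t=\pi_t\alpha_t$. On $\mathcal N$ we have $\ddot\omega_t=\pi_t\ddot\alpha_t$, so $Q=\frac12\sum_tb_t\ddot\omega_t$. Because $\sum_t\omega_t$ is constant, we may choose any real vector $b$ and afterwards replace it by $1/2$ plus a small positive multiple of it. Choose $\pi$ near the uniform vector, with $g_1=1/2$ and the four vectors $p_{az}$ in general position. Specifically, they are distinct and span a space of dimension $\min(L,4)$; no entry of $\Delta$ vanishes; and for $L\ge3$ the vectors $p_{10},p_{11},\Delta$ are independent. Products of vectors below are entrywise.

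\emph{Counterfactual means.} The weights are a function of $g_1$ with nonzero derivative, so $k=1$.

\emph{The mean $\theta(a,a)$.} The weights depend on the $2L$ free coordinates of $(g_a,q_a,p_{a0},p_{a1})$. Write $\gamma=\dot g_a/g_a$. Logarithmic differentiation shows that $\dot\alpha=0$ exactly when, for some $u\in\R^L$, we have $\dot p_{az}=p_{az}u$ for both $z$ and $\dot{\bar p}_a=\bar p_a(\gamma+u)$. The last equation reduces to $\dot q_a(1)(p_{a1}-p_{a0})=\gamma\bar p_a$. Summing over $m$ gives $\gamma=0$, and then $\dot q_a=0$. The remaining constraints are $u\perp p_{a0},p_{a1}$. Thus $k=2L-(L-2)=L+2$.

\emph{The estimand $\theta(1,0)-\kappa\theta(1,1)$.} We use the $3L-1$ free coordinates of $(g_1,q_1,p_{10},p_{11},\Delta)$, and write $\gamma=\dot g_1/g_1$ and $\dot q=\dot q_1(1)$. The kernel is given by $\dot p_{1z}=p_{1z}u$ and $\dot\Delta=\Delta(\gamma+u)$, where $(\dot q,\gamma,u)\in\R^{L+2}$ satisfies
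\[
\ip{p_{10}}u=\ip{p_{11}}u=0,\qquad \ip\Delta u=-(1-\kappa)\gamma .
\]
These three constraints are independent, so that $k=2L$, unless $(L,\kappa)=(2,1)$, in which case $k=3$.

Along the line, $g_1q_1$, $g_1\bar p_1$, and $g_0\bar p_0$ are affine. At $g_1=1/2$ this gives $\ddot q_1=-2\gamma\dot q_1$ and $\ddot\Delta=2\gamma(\dot\Delta+2\kappa\dot{\bar p}_1)$. Since $\omega_{1zm}=q_1(z)\Delta(m)$, on the kernel
\begin{equation}\label{eq:Q}
Q=\dot q\,\ip{b^-}{\Delta u}+\gamma\,\big\langle b^+,\ \Delta(\gamma+u)+2\kappa\{\bar p_1u+\dot q(p_{11}-p_{10})\}\big\rangle ,
\end{equation}
where $b^-=b_{11\cdot}-b_{10\cdot}$ and $b^+=\sum_zq_1(z)b_{1z\cdot}$ can be chosen freely.

If $(L,\kappa)=(2,0)$, then already $k=4=r$. Otherwise the kernel contains a vector $(0,1,u^\circ)$, and we take $u^\circ=0$ if $\kappa=1$. The vector $1+u^\circ$ is nonzero because $u^\circ\perp p_{10}$. So $b^+=\Delta(1+u^\circ)$ makes $Q$ positive there, which gives $j=1$ and settles $L\le3$.

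For $L\ge4$ the kernel also contains $(1,0,u')$ with $u'\ne0$. This $u'$ is not a multiple of $u^\circ$, since $\ip\Delta{u'}=0$ while either $u^\circ=0$ or $\ip\Delta{u^\circ}=-1$. Choose $b^-$ with $\ip{b^-}{\Delta u^\circ}=0$ and $\ip{b^-}{\Delta u'}=\lambda'$. On the span of the two kernel vectors, $Q=\lambda'\dot q^2+|b^+|^2\gamma^2+c'\gamma\dot q$, where the real number $c'$ does not depend on $\lambda'$. For large $\lambda'$ this gives $j=2$ and $k+j=2L+2$.

\emph{The direct effect.} The weights of arm $0$ are those of $-\theta(0,0)$. They force $\gamma=0$, $\dot q_0=0$, and $\dot p_{0z}=p_{0z}u$. The weights of arm $1$ then force $\dot p_{1z}=p_{1z}u$ with the same $u$, and leave $\dot q$ free. As $u$ is orthogonal to all four $p_{az}$, we obtain $k=4L-2-(L-4)_+$. This equals $r$ for $L\le4$. For $L\ge5$ take $b=0$ in arm $0$. Then \eqref{eq:Q} gives $Q=\dot q\ip{b^-}{\bar p_0u}$, which is positive for suitable $b^-$, $\dot q$, and $u$. Hence $k+j=3L+3$.

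\paragraph{Proposition~\ref{prop:dim}.} For (a), $H\{V,\pi(W)\}=0$ and linearity give $H\{V,\pi(V)\}=0$. So $s\{\pi(V)\}=V$, and $\Psi_V=\E\sum_t\alpha_t^\circ(V)y_t(V)=\Psi_W$.

For (b), under $P^\star$ we have $x_V=x^\star\{\E(W\mid V)\}$. Strong convexity gives, for every encoder,
\begin{equation}\label{eq:convex}
|B(V)|\ge c\,\E|W-\E(W\mid V)|^2 .
\end{equation}
An unbiased deterministic encoder must therefore be injective on a set of full measure. The derivative of a $C^1$ map into $\R^d$ has maximal rank on a nonempty open set. By the constant rank theorem, there are local $C^1$ coordinates there in which the map ignores one coordinate. Fubini's theorem then excludes such injectivity.

In the Lipschitz case, for $0<t\le1$ the range of $\E(W\mid V)$ is covered by $C(1+\ell)^dt^{-d}$ balls of radius $t$. Hence $\Prob\{|W-\E(W\mid V)|\le t\}\le C(1+\ell)^dt^{r-d}$. Choose $t$ to make this bound $1/2$ and apply \eqref{eq:convex}.

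\paragraph{Lemma~\ref{lem}.} Replacing $(\alpha,\sigma,v)$ by $(-\alpha,-\sigma,-v)$ changes the sign of $\xi$ and leaves the integrand unchanged, so assume $\sigma\ge0$. There is a fixed positive diagonal matrix $\Lambda$ such that
\begin{equation}\label{eq:mono}
\ip{\Lambda u}{Gu}\ge|u|^2\qquad(u\in\R^r)
\end{equation}
for every average $G$ of matrices $G(s,\pi)$. Indeed, with $u_j'=\vartheta^ju_j$ and $\vartheta>0$ small,
\[
\sum_{j\ge k}\vartheta^{2j}u_jG_{jk}u_k=\sum_{j\ge k}\vartheta^{j-k}G_{jk}u'_ju'_k\ge\frac\epsilon2|u'|^2,
\]
so a multiple of $\mathrm{diag}(\vartheta^{2j})$ will do.

Fix $0<\eta_1\le\eta_2\le1$. Steps 1--3 split the set $\{x\in\cX,\ |v_\pi|\le\eta_1,\ |v_y|\le\eta_2\}$ into at most $C(\eta_1\eta_2)^{-r/2}$ cells, on each of which
\begin{equation}\label{eq:cell}
\E\Omega\le C\eta_1\eta_2,\qquad \Omega=\cL(\sigma x+v;\bar\zeta)-\cL(\sigma x+v;\zeta)+\eta_1|\zeta-\bar\zeta|^2 .
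\end{equation}

\emph{Step 1: expansion.} Write $\zeta=(s,\xi)$, $\bar\zeta=(\bar s,\bar\xi)$, $\tilde s=s-\bar s$, and $\tilde\xi=\xi-\bar\xi$. Let $G=G(s,\pi)$, $\bar G=\int_0^1G(\bar s+t\tilde s,\pi)\,dt$, and $\Sigma=\partial_s^2\cL(x;\zeta)$. The residuals
\[
e_1=H(\bar s,\pi),\qquad e_2=\partial_s\cL(x;\bar\zeta)
\]
are linear in $x$ and vanish at $\E x$. Hence $\E e_1=\E e_2=0$. From $H(s,\pi)=0$, $\partial_s\cL(x;\zeta)=0$, and the boundedness of $\zeta$,
\begin{align}
e_1&=\bar G\tilde s=G\tilde s+O(|\tilde s|^2),\label{eq:e1}\\
e_2&=G^\top\tilde\xi-\Sigma\tilde s+O(|\tilde s|^2+|\tilde s||\tilde\xi|)=\bar G^\top\tilde\xi+O(|\tilde s|).\label{eq:e2}
\end{align}
Changing first $s$ to $\bar s$ and then $\xi$ to $\bar\xi$ gives
\begin{align*}
\cL(x;\bar\zeta)-\cL(x;\zeta)&=-\ip{\tilde\xi}{e_1}+O(|\tilde s|^2),\\
\cL(v;\bar\zeta)-\cL(v;\zeta)&=-\ip{\tilde\xi}{H(s,v_\pi)}-\ip{\partial_s\cL(v;\zeta)}{\tilde s}+O(\eta_2|\tilde s|^2+\eta_1|\tilde s||\tilde\xi|).
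\end{align*}
Define
\[
u_2=-G^{-1}H(s,v_\pi),\qquad u_1=G^{-\top}\{\Sigma u_2-\partial_s\cL(v;\zeta)\}.
\]
These depend only on $(x,v)$, and $|u_1|\le C\eta_2$, $|u_2|\le C\eta_1$. By \eqref{eq:e1} and \eqref{eq:e2},
\begin{equation}\label{eq:omega}
\Omega=-\sigma\ip{\tilde\xi}{e_1}+\ip{u_1}{e_1}+\ip{u_2}{e_2}+O\{(\sigma+\eta_2)|\tilde s|^2+\eta_1|\tilde\xi|^2\}.
\end{equation}

\emph{Step 2: the cells.} Let $\lambda\ge1$ be a constant, to be fixed in Step 3. Until then only constants written $C_\lambda$ depend on it. Put
\[
\tau=\sigma+\lambda^2\eta_2,\qquad\chi=\eta_2/\eta_1\ge1,\qquad \ell=(\eta_1\eta_2/\tau)^{1/2}\le1,
\]
and define the following functions of $(x,v)$:
\begin{align*}
U_1&=(u_1+\lambda^2\eta_2\xi)/\tau,& S_1&=\xi-U_1-\lambda\Lambda(s-U_2),\\
U_2&=u_2/\tau,& S_2&=U_1/\chi+\lambda\Lambda U_2 .
\end{align*}
A cell is a set on which $S_1$ lies in one lattice cube of diameter $\ell$ and $S_2$ lies in one lattice cube of diameter $\ell/\sqrt\chi=\eta_1/\sqrt\tau$. We have $|S_1|\le C_\lambda$, $|S_2|\le C_\lambda\eta_1/\tau$, and $\tau\le1+\lambda^2$. The number of cells is therefore at most $C_\lambda\ell^{-r}\tau^{-r/2}=C_\lambda(\eta_1\eta_2)^{-r/2}$.

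\emph{Step 3: the bound on a cell.} Let $S_1^0,S_2^0$ be the centers of the two cubes. The linear system
\[
\bar\xi-k_1-\lambda\Lambda(\bar s-k_2)=S_1^0,\qquad k_1/\chi+\lambda\Lambda k_2=S_2^0
\]
has a unique nonrandom solution $(k_1,k_2)$. With $\tilde U_i=U_i-k_i$, on the cell
\begin{equation}\label{eq:constraints}
\tilde\xi-\tilde U_1=\lambda\Lambda(\tilde s-\tilde U_2)+O(\ell),\qquad \tilde U_1=-\chi\lambda\Lambda\tilde U_2+O(\sqrt\chi\,\ell).
\end{equation}
Put $\Xi^2=|\tilde s-\tilde U_2|^2+\chi|\tilde U_2|^2$. Then $|\tilde s|\le2\Xi$, $|\tilde U_2|\le\Xi$, and $|\tilde\xi|\le C\sqrt\chi(\lambda\Xi+\ell)$. Since $\sigma+\eta_2\le\tau$ and $\eta_1\le\tau/(\lambda^2\chi)$, the error term in \eqref{eq:omega} is at most $C\tau(\Xi^2+\ell^2)$.

Because $e_1$ and $e_2$ have mean zero, the three leading terms of \eqref{eq:omega} have the same total expectation as $\tau\{-\ip{\tilde\xi-\tilde U_1}{e_1}+\ip{\tilde U_2}{e_2}\}$. By \eqref{eq:e1} and \eqref{eq:e2}, the expression in braces equals
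\[
-\ip{\tilde\xi-\tilde U_1}{\bar G(\tilde s-\tilde U_2)}+\ip{\tilde U_1}{\bar G\tilde U_2}+O(|\tilde s||\tilde U_2|).
\]
By \eqref{eq:constraints} and \eqref{eq:mono}, this is at most $-\lambda\Xi^2+C\ell\,\Xi+C\Xi^2$. Altogether,
\[
\E\Omega\le\tau\,\E\{-\lambda\Xi^2+C_0(\Xi^2+\ell^2)\},
\]
where $C_0\ge1$ does not depend on $\lambda$. Take $\lambda=C_0$. Then $\E\Omega\le C_0\tau\ell^2=C_0\eta_1\eta_2$, which is \eqref{eq:cell}.

\emph{Step 4: all sizes of $v$.} Let $h_k=\min(1,2^kh)$. Assign $v\in\mathcal U$ to the least $k\ge0$ for which $|v|_\rho\le h_k$ or $h_k=1$. For class $k$ take
\[
\eta_2=\min(1,h_k/\sqrt\rho),\qquad\eta_1=h_k^2/\eta_2 .
\]
Then $h\sqrt\rho\le h_k\sqrt\rho\le\eta_1\le\eta_2$. Every $v$ in the class satisfies $|v_\pi|\le\eta_1$, $|v_y|\le\eta_2$, and $\eta_1\eta_2=h_k^2\le h^2+4|v|_\rho^2$. Partition each class by Steps 1--3. The lemma follows from \eqref{eq:cell}, and the total number of cells is at most $C\sum_kh_k^{-r}\le C_2h^{-r}$.

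\paragraph{Theorem~\ref{thm}(a).} The decomposition is an identity with
\[
R_2=\E\{\varphi(x_V;\hat x_V)-F(x_V)\},\qquad \varepsilon_n=(\Prob_n-\Prob)\{\varphi(X;\hat x_V)-\varphi(X;x_W)\}.
\]
Since $F$ is linear in $y$ and smooth in $\pi$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\varphi(x;x')-F(x)|\le C|\pi-\pi'|\,|x-x'|\qquad(x,x'\in\cX).
\end{equation}
We have $\|\pi(W)-\hat\pi\|_2\le C\delta_1$ and $\|x_W-\hat x\|_2\le C\delta_2$, and conditioning on $V$ does not increase these norms. Hence $|R_2|\le C\delta_1\delta_2$. For $K<C_2$ the other two bounds follow from boundedness, so let $K\ge C_2$.

Write $z_j=(\sigma_j,v_j)$. Lemma~\ref{lem}, applied conditionally on $\phi_j(W)$, gives $\Gamma_j(z_j)\le C_1h^2$. The set $\mathcal C$ has bounded diameter, and $\|\nabla\Gamma_j\|\le C/\rho$ on it. Let $\iota=\rho N^{-1/2}$. By concavity, and because projection is a contraction, every $z\in\mathcal C$ satisfies
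\[
\Gamma_j(z)-\Gamma_j(z_j)\le\frac{\|z_j-z\|^2-\|z_{j+1}-z\|^2}{2\iota}+\frac\iota2\|\nabla\Gamma_j(z_j)\|^2 .
\]
Averaging over $j$ gives
\[
\frac1N\sum_{j=1}^N\Gamma_j(z)\le C_1h^2+\frac{C}{\rho\sqrt N}\le Ch^2 .
\]
Take first $z=0$ and then $z=\pm\frac12(1,x_W-\hat x)\in\mathcal C$. With \eqref{eq:tangent}, these choices yield
\begin{align}
\E|\zeta(\hat x_V)-\zeta(\hat x)|^2&\le Ch/\sqrt\rho,\label{eq:var}\\
\big|\E\{\varphi(x_W;\hat x_V)-\varphi(x_W;\hat x)\}\big|&\le C\big(h^2+\E|x_W-\hat x|_\rho^2\big).\nonumber
\end{align}
By \eqref{eq:taylor} and $|v_\pi||v|\le2|v|_\rho^2$, the second inequality implies
\begin{equation}\label{eq:mean}
\big|\E\{\varphi(x_W;\hat x_V)-F(x_W)\}\big|\le C\big(h^2+\E|x_W-\hat x|_\rho^2\big).
\end{equation}
The left side is $|B(V)+R_2|$. The choice of $\rho$ gives
\begin{equation}\label{eq:rho}
\E|x_W-\hat x|_\rho^2\le C(\delta_1^2/\rho+\rho\delta_2^2)\le C(\delta_1\delta_2+h^2),\qquad h/\sqrt\rho\le\max(h,\delta_2).
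\end{equation}
This proves the bound on $B(V)$. Finally, \eqref{eq:tangent} gives $n\E\varepsilon_n^2\le C\E|\zeta(\hat x_V)-\zeta(x_W)|^2$. This is at most $C(h+\delta_2)$ by \eqref{eq:var}, \eqref{eq:rho}, and the Lipschitz continuity of $\zeta$.

\paragraph{Theorem~\ref{thm}(b).} Again we may assume $K\ge C_2$. Inequalities \eqref{eq:var} and \eqref{eq:mean} were proved for every covariate law and every function $x_W$ with values in $\cX$. They therefore hold for the empirical law, whose expectation we denote by $\E_n$. The quantity to be bounded is the average of $\varphi(X_i;\hat x_{V_i})-\varphi(X_i;x_{W_i})$, and these terms are independent given $W_1,\dots,W_n$. By \eqref{eq:mean}, the conditional mean of the average is at most $C(h^2+\E_n|x_W-\hat x|_\rho^2)$ in absolute value. By \eqref{eq:var}, its conditional variance is at most $Cn^{-1}(h/\sqrt\rho+\E_n|x_W-\hat x|^2)$. Take expectations, and use Jensen's inequality and \eqref{eq:rho}.

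\paragraph{Theorem~\ref{thm}(c).} The first claim follows from \eqref{eq:convex} and \eqref{eq:shannon}. Since $P^\star\in\mathcal P(\delta_1,\delta_2)$, it remains to prove the lower bound $c\delta_1\delta_2$. We use oscillating perturbations, as in structure-agnostic lower bounds \citep{bkw}.

The derivative $D\alpha$ is nonzero at $x_0$. Choose $\dot\pi,\dot y$ with $\sum_t\dot\pi_t=0$ and $\ip{\dot y}{D\alpha(\pi)\dot\pi}\ge c$ on a ball about $x_0$ in $\cX$. The cube defining $x^\star$ may be taken inside the concentric ball of half the radius. Let $\varrho_k(w)=(-1)^{\lfloor2^kw^{(1)}\rfloor}$, and consider the laws with
\[
x_W^{\pm,k}=x^\star(W)+c_0\varrho_k(W)\,(\delta_1\dot\pi,\ \pm\delta_2\dot y).
\]
For a small constant $c_0$ they belong to $\mathcal P(\delta_1,\delta_2)$.

Because $I(W;V)<\infty$, the conditional law of $W$ given $V$ almost surely has a density. Since $\int\varrho_kf\to0$ for every integrable $f$, we get $\E\{\varrho_k(W)\mid V\}\to0$ almost surely. By dominated convergence, $\Psi_V^{+,k}-\Psi_V^{-,k}\to0$. On the other hand,
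\[
\Psi_W^{+,k}-\Psi_W^{-,k}\longrightarrow c_0\delta_2\,\E\ip{\dot y}{\alpha(\pi^\star+c_0\delta_1\dot\pi)-\alpha(\pi^\star-c_0\delta_1\dot\pi)}\ge c\,\delta_1\delta_2 ,
\]
where $\pi^\star$ is the first component of $x^\star(W)$. The supremum of $|B(V)|$ over these laws is at least half of this limit.

\paragraph{Corollary~\ref{cor}.} In (a), Theorem~\ref{thm}(a) shows that $B(V)+R_2+\varepsilon_n=o_{\Prob}(n^{-1/2})$. The summands of $\hat\Psi$ are bounded and converge in $L_2$ to $\varphi(X;x_W)$, so their sample variance is consistent. In (b), the coverage equals
\[
\Phi(z_{0.975}-t_n)-\Phi(-z_{0.975}-t_n)+o(1),\qquad t_n=\sqrt n\,|B(V_n)|/\sigma_n .
\]
The leading expression decreases strictly from $0.95$ to $0$ as $t_n$ grows, and Theorem~\ref{thm}(c) gives $t_n\ge c(n^{r/4}/K_n)^{2/r}/\sigma_n$.

\paragraph{Proposition~\ref{prop:product}.} For (a), restrict both norms to $A=1$, which has conditional probability at least $1/3$. Their squares are at least $c\,\E\Var(W^{(2)}\mid V)$ and $c\,\E\Var(W^{(1)}\mid V)$. By \eqref{eq:shannon},
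\[
\Pi(V)\ge c\exp\{-I(W^{(1)};V)-I(W^{(2)};V)\}\ge c/K .
\]

For (b), we have $B(V)=\E\{\mu(W)(g_W/g_V-1)\}$. As $V$ is a function of $W$, both regressions $\mu\pm(\delta_2/3)\,\mathrm{sign}(g_W-g_V)$ are allowed. Their biases differ by at least $(2\delta_2/3)\E|g_W-g_V|$. This is at least $c\delta_2/K$, because $g_W$ is uniform on $[1/3,2/3]$ and $g_V$ has at most $K$ values.

For (c), we may assume $K\ge2C_2$. Apply Lemma~\ref{lem} with $x=x_W$, $v=0$, $\rho=1$, $\sigma=\pm1$, and $h=(2C_2/K)^{1/r}$. On a cell, $\E\{\cL(x;\bar\zeta)-\cL(x;\zeta)\}=F(\E x)-\E F(x)$. We obtain partitions $\phi^\pm$, each with at most $K/2$ cells, such that $\pm B(\phi^\pm)\le C_1h^2$. Since $\nu$ is atomless, some function $U(W)$ is uniform on $[0,1]$. Use $\phi^+$ on $\{U\le t\}$ and $\phi^-$, with separate labels, on $\{U>t\}$. The bias is continuous in $t$ because $F$ is bounded and continuous. It is at least $-C_1h^2$ at $t=0$ and at most $C_1h^2$ at $t=1$, so for some $t$ it lies in $[-C_1h^2,C_1h^2]$.

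\paragraph{Proposition~\ref{prop:cont}.} Put $R=\log K\ge1$. For $\beta=0$ the upper bound follows from the boundedness of $F$. For $\beta>0$, the unit ball of $C^\beta[0,1]$ can be covered by $\exp(C\eta^{-1/\beta})$ sup-norm balls of radius $\eta$ \citep{kt}. The convex set of possible functions $x_W$ is therefore covered by at most $K$ balls of radius $CR^{-\beta}$ with centers in the set. Let $V$ index the first ball containing $x_W$.

The functional $F(x)$ is the integral over $m$ of a smooth function of $x(m)$ and $\int x$, with denominators bounded below. Its first-order Taylor remainder is thus at most $C\|x-x'\|_\infty^2$. Expand $F(x_W)$ and $F(x_V)$ at the center of the ball. The linear terms have equal expectations, so $|B(V)|\le CR^{-2\beta}$.

For the lower bound, let $k=\lceil4R\rceil$ and let $W$ be uniform on $\{-1,1\}^k$. Let $A$ and $Z$ be fair coins, independent of each other and of $W$. Fix a nonzero smooth function $\vartheta$ with compact support in $(0,1)$ and integral zero, and put
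\[
f_W(m)=c_0k^{-\beta}\sum_{j=1}^kW^{(j)}\vartheta(km-j+1).
\]
Take $p_{1z}=1$, $p_{0z}=1+f_W$, $b_{1z}=1/2+f_W$, and $b_{0z}=1/2$. For small $c_0$ this law belongs to $\mathcal H_\beta$. Every encoder has $\theta_V(1,1)=\theta_V(0,0)=1/2$ and $\theta_V(1,0)=1/2+\E\int\{\E(f_W\mid V)\}^2\,dm$. For each of the three estimands, therefore,
\[
|B(V)|=c_0^2\|\vartheta\|_2^2\,k^{-2\beta}\Big[1-\frac1k\sum_{j=1}^k\E\{\E(W^{(j)}\mid V)^2\}\Big].
\]
Pinsker's inequality bounds the $j$th summand by $2I(W^{(j)};V)$. The sum is thus at most $2R\le k/2$, and $|B(V)|\ge cR^{-2\beta}$.

\end{document}
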